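\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Hy}{\mathcal H}
\newcommand{\m}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\SL}{SL}

\title{Truncated Logarithms and Exact Integer Multipliers\\
for Two-Hidden-Layer ReLU Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the least positive multiple of a maximum function that a
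ReLU network with two hidden layers and integer weights can compute.
Using large computer-verified certificates, Cheng proved that the
multiplier is two for six inputs and is two or six for seven inputs.
We give a short proof that can be checked by hand, and we show that the
seven-input multiplier is six. A truncated logarithm yields the
multiplier $\lcm(1,\ldots,n-3)$ for every number $n\geq4$ of inputs.
Two invariance arguments with elementary matrices remove the surplus
factors for $n=6$ and $n=7$. The lower bounds follow by raising a
network identity to the power $p^2$ modulo a prime $p$.
\end{abstract}

\section{Introduction}

What a shallow ReLU network can compute exactly is sensitive to the
denominators allowed in its weights. With rational weights, two hidden
layers compute the maximum of any number of inputs \cite{brunck}. With
integer weights, they already fail for five inputs \cite{hhl}. The gap
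is measured by the least integer by which the maximum must be multiplied
before an integer network exists. Cheng \cite{cheng} found this integer
for six inputs and narrowed it to two values for seven inputs. We prove
both results without machine computation and decide between the two
values.

\subsection{Model and main results}

Let $\sigma(t)=\max(0,t)$, and put
\[
 M_n(x)=\max(x_1,\ldots,x_n),\qquad f_d(y)=\max(0,y_1,\ldots,y_d).
\]
Denote by $\N$ the class of functions
\begin{equation}\label{eq:model}
 x\longmapsto c^{\mathsf T}\sigma(B\sigma(Ax)),
\end{equation}
where $A$, $B$, and $c$ are integer arrays of any finite size. This
class is closed under integer linear combinations and integer linear
substitutions. Because $t=\sigma(t)-\sigma(-t)$, either hidden layer can
pass values on unchanged.

The set $\{m\in\Z:mf_d\in\N\}$ is an ideal; let $E_d$ be its nonnegative
generator. Since $f_d(y)=M_{d+1}(y,0)$ and
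$M_{d+1}(x)=x_{d+1}+f_d(x_1-x_{d+1},\ldots,x_d-x_{d+1})$, we have
$mM_{d+1}\in\N$ exactly when $E_d\mid m$. Setting $y_d=0$ gives
$E_{d-1}\mid E_d$. Two rounds of pairwise maxima give $E_3=1$.

\begin{theorem}[Exact multipliers]\label{thm:main}
The functions $2M_6$ and $6M_7$ are computed by zero-bias integer
networks with two hidden layers, and a finite algorithm produces these
networks. Moreover,
\[
 E_5=2,\qquad E_6=6.
\]
\end{theorem}

This contains the main theorem of \cite{cheng}, which has
$2\mid E_6\mid6$ in place of the last equality. The proof passes through
two bounds that hold in all dimensions.

\begin{theorem}[General bounds]\label{thm:general}
For $d\geq3$, the integer $E_d$ divides $\lcm(1,\ldots,d-2)$ and is
divisible by every prime $p\leq d/2$.
\end{theorem}

\subsection{Comparison with earlier proofs}

Two-hidden-layer networks were found for five inputs by Bakaev et al.\
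\cite{bakaev}, for up to eight by Wang--Basu \cite{wangbasu}, and for up
to twelve by Rue\ss{} et al.\ \cite{ruess}. Myrisiotis \cite{hexagon}
gave a hand-checkable integer identity for $6M_6$. General constructions
appear in \cite{brunck,zimmermann}. As reported in \cite{cheng}, the
exponent $E_d$ and the bound $E_d\mid d!$ are due to
Tallavarjula--Rastegar, and integer identities for $2M_5$ and $6M_6$ to
Schroeder.

Cheng's proof takes the last two identities as input. It then uses a
chain with $43{,}623$ terms for six inputs, and an exterior identity with
$803$ summands and a chain with $376{,}126$ terms for seven inputs. These
are verified by programs. The proof below needs none of these identities
or certificates.

We keep a good part of the earlier framework. Cubical chains, coning,
the augmentation criterion, the doubling map, and the principle that a
top class is determined by its boundary come from Brunck et al.\
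\cite{brunck}. From \cite{cheng} we take the integral change of
generators by lattice paths, the construction of chains face by face,
and the use of cycles in hyperplanes to repair an augmentation. We prove
the forms of these tools that we need. Half-open polytopes, a standard
device in lattice-point counting \cite{kv}, replace the face-completion
procedure of \cite{zimmermann,witnessing,cheng}. The steps that replace
the certificates are the truncated logarithm of
Section~\ref{sec:descent} and the invariance arguments of
Section~\ref{sec:upper}.

For lower bounds, Haase--Hertrich--Loho \cite{hhl} used the parity of
normalized volume. Averkov--Hojny--Merkert \cite{ahm} used its additivity
modulo $p$ in prime-power dimension, which gives $p\mid E_d$ for
$d\geq p^2$. We apply the same idea to a higher moment, computed by the
localization sum for piecewise polynomials \cite{brion}. This lowers the
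threshold from $p^2$ to $2p$, and for $p=3$ it has the following
consequence.

\begin{corollary}[Coefficient rings]\label{cor:rings}
The function $M_7$ has a representation \eqref{eq:model} over a unital
subring $R\subseteq\Q$ if and only if $1/6\in R$. In particular, it has
no dyadic representation.
\end{corollary}

\begin{proof}
The least common denominator $n$ of the weights is a unit of $R$.
Multiplying each array by $n$ gives $n^3M_7\in\N$, so $6\mid n^3$.
For the converse, divide the output weights for $6M_7$ by six.
\end{proof}

\subsection{Organization and prerequisites}

Section~\ref{sec:prelim} relates cubical chains to support functions.
Section~\ref{sec:descent} proves the general upper bound, and
Section~\ref{sec:upper} sharpens it for six and seven inputs.
Section~\ref{sec:lower}, whose argument is independent of the others,
proves the lower bound and assembles the theorems. We assume only
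textbook material: the Euler characteristic of polytopes, boundaries and
cones of polyhedral chains, unimodular refinement of rational fans, and
the generation of $\SL_k(\Z)$ by elementary matrices.

\section{Half-open polytopes and cubical chains}\label{sec:prelim}

\subsection{Null chains}

The support function of a nonempty polytope $P\subset\R^d$ is
$h_P(y)=\max_{x\in P}\langle x,y\rangle$. For an integer combination
$\phi=\sum_i a_i\one_{P_i}$ of indicator functions of nonempty polytopes,
the Euler characteristic $\chi(\phi)=\sum_i a_i$ depends only on $\phi$
\cite[Section I.7]{barvinok}. The identity
\begin{equation}\label{eq:euler}
 \chi\bigl(\phi\,\one_{\{x:\langle x,y\rangle\geq s\}}\bigr)
 =\sum_{i:\,h_{P_i}(y)\geq s}a_i\qquad(s\in\R)
\end{equation}
shows that $h_\phi=\sum_i a_ih_{P_i}$ also depends only on $\phi$. If
$\phi$ has Euler characteristic zero on every line in some fixed
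direction, then $\chi(\phi)=0$. Indeed, the projection $\pi$ along that
direction then satisfies $\sum_i a_i\one_{\pi P_i}=0$.

Let $\dim P\geq1$, and let the vector $\xi$ be parallel to $P$ but to
none of its facets. The half-open polytope $P^\xi$ is defined by
\begin{equation}\label{eq:halfopen}
 \one_{P^\xi}(x)=\lim_{s\to0^+}\one_P(x+s\xi).
\end{equation}
It is $P$ without the facets through which $\xi$ exits. By
inclusion--exclusion,
\begin{equation}\label{eq:faces}
 h_{P^\xi}=h_P+\sum_{F\text{ a proper face of }P}c_Fh_F,
 \qquad c_F\in\Z.
\end{equation}

\begin{lemma}[One-sided support]\label{lem:onesided}
The function $h_{P^\xi}$ vanishes wherever $\langle\xi,y\rangle\geq0$,
and it is unchanged when $P$ is translated.
\end{lemma}

\begin{proof}
Suppose $\langle\xi,y\rangle\geq0$. Each line parallel to $\xi$ meets
$P^\xi\cap\{x:\langle x,y\rangle\geq s\}$ in a half-open segment or not
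at all. Thus \eqref{eq:euler} vanishes for $\phi=\one_{P^\xi}$ and every
$s$, so $h_{P^\xi}(y)=0$ and $\chi(\phi)=0$. Translation by $t$ adds
$\chi(\phi)\langle t,\cdot\rangle=0$ to $h_\phi$.
\end{proof}

A \emph{polyhedral $k$-chain} is an integer combination
$X=\sum_i a_iP_i$ of oriented $k$-polytopes, taken modulo subdivision and
with reversal of orientation acting as $-1$. Let $k\geq1$. For an
oriented linear $k$-space $U$, set
\[
 \nu_{U,\xi}(X)=\sum_{i:\,P_i\text{ parallel to }U}\pm a_i h_{P_i^\xi},
\]
where the sign compares the orientations of $P_i$ and $U$. Here
$\xi\in U$ is generic, meaning that it avoids finitely many proper
subspaces. Two presentations of $X$ have signed indicator sums that
agree outside finitely many $(k-1)$-planes. By \eqref{eq:halfopen}, they
give the same value for generic $\xi$.

Call $X$ \emph{null} if $\nu_{U,\xi}(X)=0$ for every $U$ and generic
$\xi\in U$. Write $X\sim X'$ if $X-X'$ is null. Every translate of $X$ is
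equivalent to $X$, by Lemma~\ref{lem:onesided}. The dilate of $X$ by two
is equivalent to $X+X$. The next lemma is our form of
\cite[Lemma 3]{brunck}.

\begin{lemma}[Boundary criterion]\label{lem:boundary}
Let $k\geq2$, and let $X$ be a $k$-chain whose polytopes are all parallel
to one $k$-space $U$. If $\partial X\sim0$, then $X\sim0$. In particular,
every parallelepiped of dimension at least two is null.
\end{lemma}

\begin{proof}
The facets of the polytopes in $X$ are parallel to finitely many linear
hyperplanes of $U$. Since $k\geq2$, a generic $\xi$ can be joined to
$-\xi$ by a path in $U\setminus\{0\}$ that crosses these hyperplanes one
at a time. Suppose it crosses $H$ at $\zeta$, passing from $\xi_-$ to
$\xi_+$. For each polytope $P$ in $X$,
\[
 \one_{P^{\xi_-}}-\one_{P^{\xi_+}}=\one_{F_+^\zeta}-\one_{F_-^\zeta}.
\]
Here $F_\pm$ is the facet parallel to $H$ through which $\xi_\pm$ exits,
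and a term is omitted if there is no such facet. The facets $F_+$ and
$F_-$ have opposite boundary orientations, so $\nu_{U,\xi}(X)$ jumps by
$\pm\nu_{H,\zeta}(\partial X)$. This is zero, because it is locally
constant in $\zeta$ and vanishes generically. Hence
$\nu_{U,\xi}(X)=\nu_{U,-\xi}(X)$. By Lemma~\ref{lem:onesided}, the left
side vanishes where $\langle\xi,y\rangle\geq0$ and the right side where
$\langle\xi,y\rangle\leq0$, so both are zero.

The boundary of a parallelepiped is a sum of differences of translates,
which proves the last assertion.
\end{proof}

\subsection{Filtered fillings}

Let $U$ be a rational subspace of $\R^d$. The group ring of $U\cap\Z^d$
has basis elements $g_t$ with $g_sg_t=g_{s+t}$; put $\bar t=g_t-1$. Let
$C(U)$ be the exterior algebra over this ring on degree-one symbols
$[t]$, for $t\in U\cap\Z^d$, subject to $[0]=0$ and $[-t]=-g_{-t}[t]$.
Give it the graded derivation
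\[
 \partial g_t=0,\qquad \partial[t]=\bar t.
\]
We realize $g_\gamma[t_1]\cdots[t_q]$ as the oriented parallelepiped
$\gamma+\sum_i[0,t_i]$, or as zero if it is degenerate. Realization
commutes with $\partial$, and we omit it from the notation. Let $\rho z$
be the cone over $z$ with apex $0$, with degenerate cones again counted
as zero. The usual cone formula reads
\begin{equation}\label{eq:cone}
 \partial\rho z=z-\rho\partial z\qquad(\deg z\geq1).
\end{equation}

Setting every $g_t$ equal to one defines the \emph{augmentation}
$\epsilon:C(U)\to\Lambda L(U)$. Here $L(U)$ is the abelian group
generated by the symbols $[t]$, subject to $[0]=0$ and $[-t]=-[t]$.
Clearly $\epsilon\partial=0$. Put
\[
 W(U)=\ker\bigl(L(U)\to\Z^d,\ [t]\mapsto t\bigr).
\]
This is a direct summand of $L(U)$, so $\Lambda W(U)$ is a direct
summand of $\Lambda L(U)$. We drop $U$ when $U=\R^d$.

Let $\m$ be the ideal of $C(U)$ generated by all $\bar t$ and all $[t]$.
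Its powers are preserved by $\partial$, and
\begin{equation}\label{eq:lowdegree}
 \epsilon z=0\qquad\text{if }z\in\m^k\text{ and }\deg z<k.
\end{equation}

\begin{lemma}[Filtered filling]\label{lem:fill}
The augmentation maps the cycles of $C(U)$ onto $\Lambda W(U)$. For each
basis $b_1,\ldots,b_r$ of $U\cap\Z^d$, there is an additive operator $K$
of degree one on $C(U)$ that preserves every $\m^k$ and satisfies
\[
 \partial Kz=z\qquad\text{whenever }\partial z=0\text{ and }\epsilon z=0.
\]
The chain $Kz$ uses only the symbols $[b_i]$ and those occurring in $z$.
\end{lemma}

\begin{proof}
Choose one $t$ from each pair of opposite nonzero lattice vectors other
than the pairs $\pm b_i$. Let $\ell_t$ be $[t]$ minus a path from $0$ to
$t$ with steps $\pm b_i$. The $\ell_t$ are cycles, and their
augmentations form a basis of $W(U)$. With these generators,
\[
 C(U)=C^{(1)}\otimes\cdots\otimes C^{(r)}\otimes\Lambda(\ell_t),
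\]
where $C^{(i)}$ is generated by $g_{b_i}^{\pm1}$ and $[b_i]$. For Laurent
polynomials $F,G$ in $g_{b_i}$, define
\[
 \pi_i(F+G[b_i])=F(1),\qquad
 K_i(F+G[b_i])=\frac{F-F(1)}{g_{b_i}-1}\,[b_i].
\]
Then $\partial K_i+K_i\partial=1-\pi_i$. Therefore
\[
 K=\sum_{i=1}^r\pi_1\otimes\cdots\otimes\pi_{i-1}\otimes K_i
       \otimes1\otimes\cdots\otimes1
\]
satisfies $\partial K+K\partial=1-\pi$, where
$\pi=\pi_1\otimes\cdots\otimes\pi_r\otimes1$ is the projection onto
$\Lambda(\ell_t)$. A cycle $z$ thus equals $\pi z+\partial Kz$. Since
$\epsilon$ maps $\Lambda(\ell_t)$ isomorphically onto $\Lambda W(U)$,
both assertions about cycles follow.

The ideal $\m$ is generated by the $\bar b_i$, $[b_i]$, and $\ell_t$. The
map $\pi_i$ kills multiples of $\bar b_i$ and $[b_i]$, while $K_i$
exchanges a factor $\bar b_i$ for $[b_i]$. Hence $K$ preserves $\m^k$.
The last assertion is visible in the formulas.
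\end{proof}

\section{The logarithmic descent}\label{sec:descent}

Let $\Delta=\conv(e_0,\ldots,e_d)$, where $e_0=0$ and $e_1,\ldots,e_d$ is
the standard basis. Thus $h_\Delta=f_d$. Orient each face by the order
of its vertices. We identify a $k$-face $S$ with the list
$(t_1,\ldots,t_k)$ of differences of its consecutive vertices. This list
is a lattice basis of the direction space $U_S$. A \emph{$k$-cochain} $u$
assigns an element $u(S)\in C(U_S)$ to each $k$-face $S$. Its coboundary
is the alternating sum over facets:
\begin{align}\label{eq:delta}
 \delta u(t_1,\ldots,t_{k+1})={}&u(t_2,\ldots,t_{k+1})
 +\sum_{j=1}^k(-1)^ju(\ldots,t_j+t_{j+1},\ldots)\notag\\
 &+(-1)^{k+1}u(t_1,\ldots,t_k).
\end{align}
We have $\delta^2=0$ and $\delta\partial=\partial\delta$. On a face $S$,
the ideal $\m$ and the operator $K$ are always those of $C(U_S)$, with
the basis just described.

Fix $d\geq4$ and $N\geq d-3$, and put
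\[
 m=\lcm(1,\ldots,N),\qquad
 \lambda(t)=\sum_{j=1}^N\frac mj(-\bar t\,)^{j-1}[t],\qquad
 w=\delta\partial\lambda.
\]
Then $\partial\lambda(t)$ is the Taylor polynomial of degree $N$ of
$m\log(1+\bar t\,)$, and its coefficients are integers. Since
$1+\overline{a+b}=(1+\bar a)(1+\bar b)$, the functional equation of the
logarithm gives
\[
 w(a,b)=\partial\lambda(a)+\partial\lambda(b)-\partial\lambda(a+b)
 \in\m^{N+1}.
\]

A \emph{descent} is a sequence $v_2,\ldots,v_{d-1}$, where $v_k$ is a
$k$-cochain with values of degree $k-1$ in $\m^{N+1}$, such that
\begin{equation}\label{eq:descent}
 \partial v_2=-w,\qquad
 \partial v_k=-\delta v_{k-1}\quad(3\leq k\leq d-1).
\end{equation}
A descent exists. Indeed, once the earlier equations hold, the right
side of the equation for $v_k$ is a cycle in $\m^{N+1}$ of degree
$k-2\leq N$. Its augmentation vanishes by \eqref{eq:lowdegree}, so $K$
fills it. The descent obtained in this way uses only the edge symbols
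$[e_j-e_i]$.

For any descent, $\delta v_{d-1}(\Delta)$ is a cycle. Its augmentation
\[
 \kappa=\epsilon\bigl(\delta v_{d-1}(\Delta)\bigr)\in\Lambda^{d-2}W
\]
is the \emph{obstruction} of the descent. We compare it with the
subgroup
\[
 \Hy=\sum_{\dim U=d-1}\Lambda^{d-2}W(U)
\]
generated by the classes supported in rational hyperplanes.

\begin{proposition}[From descents to networks]\label{prop:bridge}
Suppose that a positive integer $n$ and the obstruction $\kappa$ of some
descent satisfy
\[
 n\kappa\in\Hy+(2^{d-2}-2)\Lambda^{d-2}W,\qquad E_{d-1}\mid nm.
\]
Then $E_d\mid nm$.
\end{proposition}

\begin{proof}
Put $u_2=\delta\lambda+v_2$, and put $u_k=v_k$ for $k\geq3$. Then
$\partial u_2=0$ and $\partial u_k=-\delta u_{k-1}$. We first show that
\begin{equation}\label{eq:lift}
 \rho u_k(S)\sim mS\qquad\text{for every $k$-face $S$, }2\leq k\leq d-1,
\end{equation}
where $mS$ is the chain with coefficient $m$. Up to multiples of the
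elements $\bar t$, which are null, $u_2(a,b)$ equals $m([a]+[b]-[a+b])$.
Hence $\partial\rho u_2(S)=u_2(S)\sim m\,\partial S$. For $k\geq3$, the
chain $u_k(S)$ consists of parallelepipeds of dimension at least two and
is null. By \eqref{eq:cone} and induction,
\[
 \partial\rho u_k(S)=u_k(S)+\rho\,\delta u_{k-1}(S)\sim m\,\partial S.
\]
In both cases Lemma~\ref{lem:boundary} gives \eqref{eq:lift}.

Next we find a cycle $z$ of degree $d-2$ with $\epsilon z=n\kappa$ and
$\rho z\sim0$. It suffices to treat each kind of summand separately. For
a hyperplane $U$, a class in $\Lambda^{d-2}W(U)$ is the augmentation of a
cycle $z\in C(U)$. The $(d-1)$-chain $\rho z$ lies in $U$ and has the
null boundary $z$, so it is null. For the other kind, let $D$ be the
algebra map given by $g_t\mapsto g_t^2$ and $[t]\mapsto(1+g_t)[t]$. It
commutes with $\partial$ and realizes dilation by two. If $z'$ is any
cycle of degree $d-2$, then $z=Dz'-2z'$ has $\rho z\sim0$ and
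$\epsilon z=(2^{d-2}-2)\epsilon z'$.

Lemma~\ref{lem:fill} now gives a chain $u$ with
$\partial u=z-n\,\delta u_{d-1}(\Delta)$. By \eqref{eq:cone} and
\eqref{eq:lift}, $\partial\rho u\sim nm\,\partial\Delta$, and therefore
$\rho u\sim nm\Delta$. For generic $\xi$, this is an identity of functions
\[
 nm\,h_{\Delta^\xi}=\sum_i a_ih_{P_i^\xi},\qquad a_i\in\Z,
\]
where each $P_i$ is a pyramid with apex $0$ over a lattice
parallelepiped. Expand both sides by \eqref{eq:faces}. Every face of
$P_i$, including $P_i$ itself, has support function $G$ or $\sigma(G)$,
where $G(y)=\langle\gamma,y\rangle+\sum_j\sigma(\langle t_j,y\rangle)$
with integral $\gamma$ and $t_j$. These functions belong to $\N$. A
proper face $F$ of $\Delta$ has at most $d$ vertices, so
$E_{d-1}\mid nm$ gives $nm\,h_F\in\N$. The one remaining term, $nmf_d$,
must then belong to $\N$.
\end{proof}

\begin{corollary}[A uniform multiplier]\label{cor:lcm}
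For $d\geq3$, we have $E_d\mid\lcm(1,\ldots,d-2)$. In particular,
\begin{equation}\label{eq:first}
 E_4\mid2,\qquad E_5\mid6,\qquad E_6\mid12.
\end{equation}
\end{corollary}

\begin{proof}
Use induction from $E_3=1$. For $N=d-2$, the obstruction vanishes by
\eqref{eq:lowdegree}, so Proposition~\ref{prop:bridge} applies with
$n=1$.
\end{proof}

\section{Sharp upper bounds for six and seven inputs}\label{sec:upper}

We now truncate the logarithm one step earlier, at $N=d-3$, and study the
obstruction modulo $\Hy$. It will be expressed through the triangle
classes
\[
 \tau(a,b)=[a]+[b]-[a+b]\in W.
\]
They satisfy $\tau(a,b)=\tau(b,a)=-\tau(-a,-b)$ and
\begin{equation}\label{eq:exchange}
 \tau(a,b+t)-\tau(a,b)=\tau(t,b+a)-\tau(t,b).
\end{equation}

Both arguments concern functions of several lattice vectors. A
\emph{shear} is a substitution such as $a\to a+b$, with all other
variables fixed. For distinct variables $a,b,c$, invariance under
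$a\to a+b$ and $b\to b+c$ implies invariance under their commutator
$a\to a+c$. Invariance under all shears among $k$ variables implies
invariance under $\SL_k(\Z)$ acting on those variables.

\subsection{The six-input obstruction}

\begin{lemma}[Three triangles]\label{lem:triangles}
Let $d=5$. For all $a,b,c,r,s\in\Z^5$, the product
$Y=\tau(a,b)\,\tau(c,r)\,\tau(c,s)$ satisfies $4Y\in\Hy$.
\end{lemma}

\begin{proof}
Work modulo $\Hy$. If $t$ is one of $c,r,s$, then each term on the right
of \eqref{eq:exchange}, multiplied by $\tau(c,r)\tau(c,s)$, is supported
in the span of four vectors. Hence
\begin{equation}\label{eq:shear}
 Y\text{ is unchanged when $c$, $r$, or $s$ is added to $a$ or to $b$.}
\end{equation}

By \eqref{eq:exchange}, the change in $Y$ under $r\to r+a$ has two
expressions:
\begin{align*}
 Z&=\tau(a,b)\bigl(\tau(c,r+a)-\tau(c,r)\bigr)\tau(c,s)\\
  &=\tau(a,b)\bigl(\tau(a,r+c)-\tau(a,r)\bigr)\tau(c,s).
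\end{align*}
By \eqref{eq:shear}, the first is invariant under $b\to b+s$. The second
is a difference of products of the same type as $Y$, now with repeated
vector $a$ and separate pair $(c,s)$. It is therefore invariant under
$s\to s+a$. Taking the commutator shows that $Z$ is invariant under
$b\to b+a$.

Now consider the change in $Y$ under $b\to b-a$, namely
\[
 Z'=\bigl([b+a]+[b-a]-2[b]\bigr)\,\tau(c,r)\,\tau(c,s).
\]
The shears $r\to r+a$ and $b\to b-a$ commute, so the invariance of $Z$
just proved says that $Z'$ is invariant under $r\to r+a$. Since $Z'$ is
antisymmetric in $r$ and $s$, it is also invariant under $s\to s+a$. By
\eqref{eq:shear}, it is invariant under $a\to a+r$ and $a\to a+s$. These
four shears generate $\SL_3(\Z)$ on $(a,r,s)$. The substitution
$(a,r,s)\to(-a,s,r)$ has determinant one and negates $Z'$, so $2Z'=0$.

Thus $2Y$ is invariant under $b\to b-a$ and, by symmetry, under
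$a\to a-b$. It is then invariant under $(a,b)\to(-a,-b)$, which negates
it. Hence $4Y=0$.
\end{proof}

\begin{proposition}[Six inputs]\label{prop:six}
We have $E_5\mid2$.
\end{proposition}

\begin{proof}
Take $d=5$ and $N=m=2$, and choose a descent that uses only edge symbols.
The projection $L\to W$ that kills $[e_1],\ldots,[e_5]$ sends
$[e_j-e_i]$, for distinct $i,j\geq1$, to
\[
 \tau_{ij}=\tau(e_i,e_j-e_i)=-\tau_{ji}.
\]
Its third exterior power fixes $\kappa$. Hence $\kappa$ is an integer
combination of products of three classes $\tau_{ij}$. A product that
omits one of the five indices belongs to $\Hy$. In any other product
exactly one index occurs twice, so up to sign it has the form in
Lemma~\ref{lem:triangles}. Thus $4\kappa\in\Hy$. Since $E_4\mid2$,
Proposition~\ref{prop:bridge} gives $E_5\mid8$. Together with $E_5\mid6$
from \eqref{eq:first}, this gives $E_5\mid2$.
\end{proof}

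\subsection{The seven-input obstruction}

Take $d=6$, $N=3$, and $m=6$. For arbitrary lattice vectors, define
elements of $\Lambda^2L$ modulo two by
\[
 \theta(a,b)=[a][b]+[a][a+b]+[b][a+b],\qquad \omega=\delta\theta,
\]
with $\delta$ given by \eqref{eq:delta}. Expanding both sides shows that
\begin{equation}\label{eq:omega}
 \omega(a,b,c)=\tau(a,b)\,\tau(a+b,c)+\tau(b,c)\,\tau(a,b+c)\pmod2.
\end{equation}
This is Steenrod's cup-one square of $\tau$. We use \eqref{eq:omega} only
to see that $\omega(a,b,c)$ comes from $\Lambda^2W(U)$, where $U$ is the
span of $a,b,c$. Because $\Lambda W$ is a direct summand of $\Lambda L$,
congruences modulo two between elements of $\Lambda W$ may be checked in
$\Lambda L$.

\begin{lemma}[The obstruction modulo two]\label{lem:square}
Write $\Delta=(t_1,\ldots,t_6)$. There is a descent with
\[
 \kappa\equiv\omega(t_1,t_2,t_3)\,\omega(t_4,t_5,t_6)\pmod2.
\]
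\end{lemma}

\begin{proof}
From $\partial\lambda(t)=6\bar t-3\bar t^{\,2}+2\bar t^{\,3}$ we obtain
\[
 -w(a,b)\equiv6\bar a^3\bar b+9\bar a^2\bar b^2+6\bar a\bar b^3
 \pmod{\m^5}.
\]
Pass to the graded algebra $\bigoplus_k\m^k/(2\m^k+\m^{k+1})$, where
signs disappear and $\overline{a+b}=\bar a+\bar b$. In its summand $k=2$,
the cochains $\alpha(t)=\bar t^{\,2}$, $\beta(t)=\bar t\,[t]$, $\theta$,
and $\omega$ satisfy
\[
 \partial\beta=\alpha,\qquad \partial\theta=\delta\beta,\qquad
 \delta\theta=\omega,\qquad
 \partial\alpha=\delta\alpha=\partial\omega=\delta\omega=0.
\]
Both $\partial$ and $\delta$ obey the Leibniz rule for the cup product
\[
 (u\cup u')(t_1,\ldots,t_{i+j})
 =u(t_1,\ldots,t_i)\,u'(t_{i+1},\ldots,t_{i+j}).
\]
The class of $w$ is $\alpha\cup\alpha$. Consequently
\[
 v_2'=\beta\cup\alpha,\qquad v_3'=\theta\cup\alpha,\qquad
 v_4'=\omega\cup\beta,\qquad v_5'=\omega\cup\theta
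\]
solve \eqref{eq:descent} modulo $2\m^4+\m^5$, and
$\delta v_5'=\omega\cup\omega$.

We lift these classes to a descent, one at a time. Represent $v_k'$ by a
cochain $\tilde v_k$ in $\m^4$. The error
$z=\partial\tilde v_k+\delta v_{k-1}$, or $z=\partial\tilde v_2+w$ when
$k=2$, is a cycle of degree at most three in $2\m^4+\m^5$. By
\eqref{eq:lowdegree} and Lemma~\ref{lem:fill}, the cochain
$v_k=\tilde v_k-Kz$ solves its equation exactly and still represents
$v_k'$. Finally, apply $\epsilon$ to $\delta v_5(\Delta)$. The
contribution of $\m^5$ vanishes by \eqref{eq:lowdegree}, and the stated
congruence remains.
\end{proof}

\begin{proposition}[Seven inputs]\label{prop:seven}
We have $E_6\mid6$.
\end{proposition}

\begin{proof}
Regard $F=\omega(t_1,t_2,t_3)\,\omega(t_4,t_5,t_6)$ as a function of six
arbitrary lattice vectors, with values in
$\Lambda^4W/(\Hy+2\Lambda^4W)$. Let $t$ be one of $t_4,t_5,t_6$. Evaluate
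$\delta\omega=0$ at
\[
 (t,t_1,t_2,t_3),\qquad(t_1,t,t_2,t_3),\qquad(t_1,t_2,t,t_3),
\]
and multiply by $\omega(t_4,t_5,t_6)$. A term whose first factor has $t$
itself as an argument is supported in the span of five vectors, so it
vanishes. Two terms remain in each equation. They show that $F$ takes
the same value when its first three arguments are
\[
 (t_1,t_2,t_3),\quad(t_1+t,t_2,t_3),\quad
 (t_1,t_2+t,t_3),\quad(t_1,t_2,t_3+t).
\]
The same holds with the two triples exchanged. Taking commutators, we
find that $F$ is invariant under all shears, and hence under
$\SL_6(\Z)$. In particular, it is invariant under cyclic permutations of
$t_1,t_2,t_3$. Since $\theta$ is symmetric modulo two,
\[
 \omega(a,b,c)+\omega(b,c,a)+\omega(c,a,b)=0.
\]
Thus $3F=0$. As $2F=0$ also, $F$ vanishes.

Lemma~\ref{lem:square} now gives $\kappa\in\Hy+2\Lambda^4W$, so
$7\kappa\in\Hy+(2^4-2)\Lambda^4W$. Since $E_5\mid2$,
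Proposition~\ref{prop:bridge} gives $E_6\mid42$. Together with
$E_6\mid12$ from \eqref{eq:first}, this gives $E_6\mid6$.
\end{proof}

\section{A Frobenius obstruction}\label{sec:lower}

A full-dimensional cone in $\R^d$ is \emph{unimodular} if it has the form
$Q=\{l_1\geq0,\ldots,l_d\geq0\}$ for a basis $l_1,\ldots,l_d$ of the
integer linear forms. In that case put $\Pi_Q=l_1\cdots l_d$. With
$y_0=0$, the linearity regions of $f_d$ are the unimodular cones
\[
 P_i=\{y:y_i\geq y_j\text{ for all }j\},\qquad
 \Pi_{P_i}=\prod_{j\ne i}(y_i-y_j)\qquad(0\leq i\leq d).
\]
Every rational fan has a refinement whose cones are generated by parts of
lattice bases \cite[Section 2.6]{fulton}. Fix any complete unimodular fan
that refines the cones $P_i$. Let $\mathcal R$ be the ring of continuous
functions $G$ that agree on each maximal cone $Q$ with a polynomial
$G_Q\in\Z[y]$, and set
\[
 I(G)=\sum_Q\frac{G_Q}{\Pi_Q}.
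\]
The following properties of this sum are classical \cite{brion}; we
include the proof.

\begin{lemma}[Localization sum]\label{lem:localization}
The map $I$ is a $\Z[y]$-linear map $\mathcal R\to\Z[y]$. It vanishes on
homogeneous elements of degree less than $d$. For $k\geq d$, the
polynomial $I(f_d^{\,k})$ is the sum of all monomials of degree $k-d$ in
$y_1,\ldots,y_d$.
\end{lemma}

\begin{proof}
Let $l$ be a primitive integer linear form. The cones with $l\mid\Pi_Q$
are those with a facet in the hyperplane $l=0$, and they come in pairs
$Q,Q'$ sharing such a facet. On this hyperplane, $G_Q=G_{Q'}$ and
$\Pi_Q/l=-\Pi_{Q'}/l$, so the simple poles along $l=0$ cancel. Thus
$I(G)$ is a polynomial. The denominators are products of primitive forms,
so its coefficients are integers by Gauss's lemma. Linearity is clear.
The map lowers degrees by $d$, which proves the vanishing assertion.

Let $P$ be one of the cones $P_i$. The function $\Pi_P\one_P$ belongs to
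$\mathcal R$ and has degree $d$, so $\sum_{Q\subseteq P}\Pi_P/\Pi_Q$ is a
constant. Restrict this sum to the hyperplane of a facet of $P$. Only
cones with a facet in that hyperplane contribute, and they give the
corresponding sum for the induced subdivision of the facet of $P$.
Continuing down to a ray shows that the constant is one. Therefore
\[
 I(f_d^{\,k})=\sum_{i=0}^d\frac{y_i^k}{\prod_{j\ne i}(y_i-y_j)}.
\]
This is the divided difference of $X^k$ at $y_0,\ldots,y_d$, which is the
complete homogeneous symmetric polynomial of degree $k-d$.
\end{proof}

\begin{proposition}[Necessary primes]\label{prop:lower}
Every prime $p$ divides $E_{2p}$.
\end{proposition}

\begin{proof}
Let $d=2p$, and suppose that
\[
 mf_d=\sum_jc_j\sigma(u_j),\qquad u_j=\sum_ib_{ji}\sigma(a_i),
\]
with integers $m,c_j,b_{ji}$ and integer linear forms $a_i$. Choose the
fan so that every $\sigma(a_i)$ and $\sigma(u_j)$ is linear on each of
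its cones. In $\mathcal R/p\mathcal R$, the $p$th power map is additive
and fixes integers. Also $\sigma(t)^k=\sigma(t)\,t^{k-1}$ for $k\geq1$.
Hence $u_j^p\equiv\sum_ib_{ji}a_i^{p-1}\sigma(a_i)$. Writing
$p^2=1+(p-1)+p(p-1)$, we obtain
\[
 mf_d^{\,p^2}\equiv\sum_jc_j\,\sigma(u_j)\,u_j^{p-1}
 \Bigl(\sum_ib_{ji}\,a_i^{p-1}\sigma(a_i)\Bigr)^{p-1}
 \pmod{p\mathcal R}.
\]
The factors $a_i^{p-1}$ lie in $\Z[y]$. The right side is therefore a
$\Z[y]$-linear combination of the functions
\[
 \sigma(u_j)\,u_j^{p-1}\,\sigma(a_{i_1})\cdots\sigma(a_{i_{p-1}}).
\]
These are homogeneous of degree $2p-1<d$, so $I$ annihilates them. It
follows that $m\,I(f_d^{\,p^2})\in p\Z[y]$. Since $p^2\geq d$,
Lemma~\ref{lem:localization} shows that $I(f_d^{\,p^2})$ has a
coefficient equal to one. Thus $p\mid m$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
Corollary~\ref{cor:lcm}, Proposition~\ref{prop:lower}, and the relation
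$E_{d-1}\mid E_d$ prove Theorem~\ref{thm:general}. In particular,
$2\mid E_5$ and $6\mid E_6$. Propositions~\ref{prop:six}
and~\ref{prop:seven} give the opposite divisibilities.

Each step of the upper bounds is effective. The fillings are given by the
formula for $K$. Writing the substitutions of Section~\ref{sec:upper} as
products of shears turns each membership in $\Hy$ into an explicit finite
sum. The expansion \eqref{eq:faces} is a finite inclusion--exclusion, for
any integral $\xi$ outside finitely many known hyperplanes. This yields
networks for $2M_5$, then for $6M_6$ and $8M_6$, and then for $12M_7$ and
$42M_7$. The required networks are the parallel combinations
$8M_6-6M_6$ and $42M_7-3\cdot12M_7$.
\end{proof}

\section{Discussion}

The logarithm pays once for the denominators of all faces of the simplex,
after which a single obstruction remains in the top dimension. For six
and seven inputs, its behavior under shears is enough to reach the least
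multiplier. Proposition~\ref{prop:lower} shows that the factor three,
detected in \cite{cheng} for two restricted families of representations,
is forced for every integer network.

The values of $E_d$ for $2\leq d\leq6$ agree with
$\lcm(1,\ldots,\lfloor d/2\rfloor)$. We do not know whether this persists.
For eight inputs, Theorem~\ref{thm:general} gives $6\mid E_7\mid60$.

\end{document}
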